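# Getting One Variable Right: The Exact Cost of Deterministic Structure-Approximation of MAP in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A structure-approximation to the MAP problem is an explanation that agrees with a most probable explanation on many variables. If there are $n$ explanation variables with $c$ values each, a blind guess gets more than $\alpha n$ of them right, for any fixed $\alpha<1/c$, except with exponentially small probability. We determine what it costs to make this guarantee certain. Assuming the randomized Strong Exponential Time Hypothesis, the optimal deterministic running time for Most Probable Explanation has exponent exactly $\theta=H_2(\alpha)+(1-\alpha)\log_2(c-1)$, where $H_2$ is the binary entropy. In particular, getting one out of $n$ ternary variables right takes time essentially $2^n$. Moreover, no randomized algorithm with a smaller exponent improves on the error exponent of the blind guess. The same results hold for MAP on trees with one intermediate variable of polynomial cardinality. Under the weaker randomized Exponential Time Hypothesis, getting one variable right deterministically takes exponential time even on trees of sufficiently large constant cardinality, where value-approximation has a fully polynomial scheme.

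## 1. Introduction

The MAP problem asks for the most probable joint value assignment to a set of explanation variables in a Bayesian network, given some evidence. Kwisthout (2015) distinguishes four ways to approximate it: by value, structure, rank, and expectation. His most extreme intractability statement concerns structure. Following Kwisthout (2013), his Result 3.6 states that it is NP-hard to find an explanation within Hamming distance $n-1$ of the optimum, where $n$ is the number of explanation variables. His Table 1 lists this result for ternary networks without intermediate variables, and his footnote 4 extends the intractability to randomized algorithms.

With intermediate variables and a small explanation set, the hardness of inference supports such a statement. For large explanation sets the situation is different. A blind guess gets at least one ternary variable right with probability $1-(2/3)^n$, although it cannot say *which* one. Consequently, without intermediate variables, the Hamming-distance version of the problem is not NP-hard unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Proposition 3.3). This leaves the question whether any efficient algorithm *always* gets a variable right.

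We show that none does, assuming the randomized Strong Exponential Time Hypothesis (SETH), and we find the exact exponent. Suppose that we want more than $\alpha n$ correct variables, where $0\le\alpha<1/c$. Put
$$\theta=H_2(\alpha)+(1-\alpha)\log(c-1).$$
One can guess, and fail with probability about $2^{\theta n}/c^n$. If explanations can be evaluated efficiently, one can also examine about $2^{\theta n}$ of them, and never fail. Our main theorem says that, under SETH and for $\theta>0$, no algorithm has both a better error exponent than the first method and a better time exponent than the second. This holds even if the best explanation has posterior probability 1. It also holds, with unbounded cardinality of one intermediate variable, for tree-width 1.

The closest earlier work is on Hamming approximation of NP witnesses. Kumar and Sivakumar (1999) and Feige, Langberg, and Nissim (2000) proved hardness at distances somewhat below $n/2$. Sheldon and Young (2013) reached $n/2-n^{\epsilon}$ for 3SAT, and $n/2+O(\sqrt{n\log n})$ for a universal verifier, assuming $\mathsf P\ne\mathsf{NP}$. They also showed that distance $n-O(1)$ is achievable deterministically in polynomial time, and that black-box algorithms cannot do better. Recent work studies the advantage over guessing at distance $n/2$ ("Hamming Approximation for Strict 3-SAT," 2026). Under the stronger assumption SETH, our theorem moves the hardness threshold to $(1-\alpha)n$ for every $0<\alpha<1/2$, with the optimal time exponent. It applies to explicitly given CNF formulas of sufficiently large constant width.

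A similar gap between guessing and deterministic computation is known for the range avoidance problem, under cryptographic assumptions (Ilango, Li, & Williams, 2023; Chen & Li, 2024). Our assumptions concern only the worst-case complexity of satisfiability.

Section 2 fixes notation. Section 3 gives the two algorithms and the obstacle to NP-hardness. Section 4 proves the main theorem. Section 5 treats trees of bounded cardinality and networks of in-degree three, and Section 6 concludes.

## 2. Preliminaries

This section defines the approximation problem and states the published results that we use. Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Bayesian Networks and Structure-Approximation

A Bayesian network $\mathcal B$ is a directed acyclic graph with a table of rational conditional probabilities for each node. We write $\|\mathcal B\|$ for its encoding length. A MAP instance partitions the nodes into an explanation set $\mathbf H$, an intermediate set $\mathbf I$, and an evidence set $\mathbf E$ with an observation $\mathbf e$ of positive probability. An explanation $\mathbf h$ is *optimal* if it maximizes $\Pr(\mathbf h,\mathbf e)$. The case $\mathbf I=\varnothing$ is Most Probable Explanation (MPE).

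A *tree* is a connected network in which each node has at most one parent. Its moralized graph has tree-width at most 1. We call a class of instances *evaluable* if $\Pr(\mathbf h,\mathbf e)$ can be computed in polynomial time for any given $\mathbf h$. Both MPE instances and trees are evaluable.

Throughout, $\mathbf H$ consists of $n$ variables with values in $\mathbb Z_c$, for a constant $c\ge2$. Let $\mathrm{ag}(x,y)$ be the number of positions in which two strings agree.

**Definition 2.1** *An explanation $x$ is $\alpha$-close if $\mathrm{ag}(x,\mathbf h)>\alpha n$ for some optimal explanation $\mathbf h$.*

In Kwisthout's terms this is $d$-structure-approximation with $d=n-\lfloor\alpha n\rfloor-1$. Thus $0$-close means that at least one variable is right. We use the same terminology for closeness to the solution of a system of constraints.

Fix a rational $\alpha$ with $0\le\alpha<1/c$, and put $\lambda=\log c$. The set $\mathrm{Far}(x)=\{y\in\mathbb Z_c^n:\mathrm{ag}(x,y)\le\alpha n\}$ has size
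$$V_n=\sum_{j\le\alpha n}\binom nj(c-1)^{n-j}.$$
The standard entropy estimates give
$$2^{\theta n-O(\log n)}\le V_n\le2^{\theta n}.$$
We have $\theta<\lambda$, and $\theta\to\lambda$ as $\alpha\to1/c$. Also, $\theta>0$ unless $(c,\alpha)=(2,0)$.

### 2.2 Complexity Theory

Let $\delta_k$ be the infimum of all $\delta$ such that a bounded-error randomized algorithm decides $k$-SAT on $\ell$ variables in time $2^{\delta\ell}\ell^{O(1)}$. The Exponential Time Hypothesis (ETH) says that $\delta_3>0$. SETH says that $\delta_k\to1$ (Impagliazzo & Paturi, 2001). We always mean these randomized versions, on random-access machines.

Unique $k$-SAT is $k$-SAT under the promise that there is at most one satisfying assignment. Let $\delta_k^*$ be its exponent.

**Lemma 2.2 (Calabro, Impagliazzo, Kabanets, & Paturi, 2008)** *SETH implies $\delta_k^*\to1$, and ETH implies $\delta_3^*>0$.*

**Lemma 2.3 (Impagliazzo, Paturi, & Zane, 2001)** *For each $\epsilon>0$ there is a $\Delta$ with the following property. A 3-CNF formula on $\ell$ variables can be rewritten, in time $2^{\epsilon\ell}\ell^{O(1)}$, as an equivalent disjunction of at most $2^{\epsilon\ell}$ 3-CNF formulas on the same variables, each with at most $\Delta\ell$ clauses.*

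### 2.3 Shattering

A set $S\subseteq\{0,1\}^p$ *shatters* $T\subseteq[p]$ if every pattern on $T$ is the restriction $s|_T$ of some $s\in S$. Subsets of shattered sets are shattered. We use the following form of the Sauer–Shelah lemma.

**Lemma 2.4 (Pajor, 1985)** *Every $S\subseteq\{0,1\}^p$ shatters at least $|S|$ subsets of $[p]$.*

## 3. Guessing and Searching

We first give the two upper bounds that the main theorem matches.

**Proposition 3.1** *A uniformly random explanation is $\alpha$-close, except with probability at most $2^{-(\lambda-\theta)n}$.*

*Proof.* Fix an optimal $\mathbf h$. The guess lies in $\mathrm{Far}(\mathbf h)$ with probability $V_n/c^n$. □

The next observation extends the deterministic upper bound of Sheldon and Young (2013).

**Proposition 3.2** *On an evaluable class, an $\alpha$-close explanation can be found deterministically in time $2^{\theta n}\|\mathcal B\|^{O(1)}$.*

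*Proof.* Let $U$ be the union of the sets $\mathrm{Far}(x)$ over the $c$ constant strings $x$. Find a most probable $y\in U$ by enumeration. Output the constant string $x$ whose value is most frequent in $y$.

If $y$ is optimal, then $\mathrm{ag}(x,y)\ge n/c>\alpha n$, as required. Otherwise no optimal explanation lies in $U$, so none lies in $\mathrm{Far}(x)$. □

The guess is reliable enough to obstruct an NP-hardness proof.

**Proposition 3.3** *Fix $c$, $\alpha<1/c$, and an evaluable class. Suppose that a polynomial-time oracle machine decides SAT whenever its queries, which are instances from this class, are answered by $\alpha$-close explanations. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Let $Q$ be a polynomial bound on the number of queries. Answer a new query by guessing if $2^{(\lambda-\theta)n}\ge3Q$. Otherwise $n=O(\log Q)$, and exhaustive search answers it in polynomial time. All answers are valid with probability at least $2/3$. □

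Our reductions will therefore make exponentially many queries.

## 4. The Optimality of Guessing and Searching

In this section we prove the main result.

**Theorem 4.1** *Assume SETH. Fix $c\ge2$ and a rational $0\le\alpha<1/c$ with $(c,\alpha)\ne(2,0)$, and let $0<\epsilon<\theta$. There is a constant $K$ such that no randomized algorithm finds an $\alpha$-close explanation*
$$\text{in time }2^{(\theta-\epsilon)n}\|\mathcal B\|^{O(1)}\quad\text{with error probability at most }2^{-(\lambda-\theta+\epsilon)n}$$
*for all sufficiently large $n$. This holds on each of the following classes:*

*(a) MPE instances with cardinality at most $c$ and in-degree at most $K$, in which the optimal explanation has posterior probability 1;*

*(b) trees without evidence and with a unique optimal explanation, consisting of an intermediate root with $n^{O(1)}$ values whose children are the explanation variables.*

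We derive it from the corresponding statement about constraints.

**Theorem 4.2** *Under the assumptions of Theorem 4.1 there is a constant $K$ for which no randomized algorithm does the following. Given a uniquely solvable system of constraints of arity at most $K$ on $n$ variables over $\mathbb Z_c$, it runs in time $2^{(\theta-\epsilon)n}$ times a polynomial in the input size. For all sufficiently large $n$, it returns an $\alpha$-close assignment with error probability at most $2^{-(\lambda-\theta+\epsilon)n}$.*

As in Sheldon and Young (2013), an answer $x$ lets us discard the candidates in $\mathrm{Far}(x)$, after which we re-encode the problem and ask again. Their re-encoding grows with each query, so we cannot use it for exponentially many queries. We also need constraints of bounded arity, and we must discard candidates faster than we could test them.

Section 4.1 arranges that candidates can be discarded in large groups. Section 4.2 gives a random local encoding that is drawn afresh for each query. Section 4.3 shows that, with sufficient probability over this encoding, *every* possible answer discards many remaining candidates.

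### 4.1 Blocks and Parameters

We divide the variables into blocks of length $b$. Each block will carry $r$ bits whose values need not be known in order to conclude that the block is far from an answer.

**Lemma 4.3** *There is an integer $g=g(c,\alpha)$ with the following property. Let $b>gr$, $q=c^{b-r}$ and $D=V_{b-gr}$. There are an injection $\Gamma:\mathbb Z_q\times\{0,1\}^r\to\mathbb Z_c^b$ and, for each $x\in\mathbb Z_c^b$, a set $R(x)\subseteq\mathbb Z_q$ of size $D$, such that*
$$\mathrm{ag}(x,\Gamma(\rho,z))\le\alpha b\qquad\text{for all }\rho\in R(x)\text{ and all }z\in\{0,1\}^r.$$

*Proof.* We first construct an injection $\gamma:\mathbb Z_c^{g-1}\times\{0,1\}\to\mathbb Z_c^g$ such that each $x\in\mathbb Z_c^g$ has a $u$ with $\mathrm{ag}(x,\gamma(u,z))\le\alpha g$ for both values of $z$.

For $c\ge3$, take $g=3$ and
$$\gamma(u_1,u_2,z)=(u_1,\;u_2,\;u_1+u_2+1+z).$$
Choose $u_1\notin\{x_1,x_3-x_2\}$ and $u_2=x_3-u_1$. Then all three coordinates differ from those of $x$.

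For $c=2$, take $g=\lceil1/\alpha\rceil$ and $\gamma(u,z)=(u,z)$. Let $u$ be the complement of the first $g-1$ coordinates of $x$. The agreement is at most $1\le\alpha g$.

Now identify $\mathbb Z_q$, as a set, with $(\mathbb Z_c^{g-1})^r\times\mathbb Z_c^{b-gr}$. Let $\Gamma$ apply $\gamma$ to each of the first $r$ components and the corresponding bit of $z$, and copy the last component. To obtain $R(x)$, fix the first $r$ components as above. Let the last component range over the $D$ strings that agree with the last part of $x$ in at most $\alpha(b-gr)$ positions. □

The construction has three constants: small positive rationals $\zeta$ and $\eta$, and a large block length $b$ for which $r=\zeta b$ is an integer. With $q$ and $D$ as in the lemma, put
$$\beta=\lfloor\log q\rfloor,\qquad\Sigma=\{0,1\}^\beta,\qquad\kappa=\eta^2/60,\qquad\Lambda=2^{3/\kappa}.$$
An instance with $m$ blocks has $n=mb$ variables and will encode $\ell=m(\beta+r)$ bits. Define
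$$\mu=2\kappa m,\qquad M=\lceil\eta m\rceil,\qquad t=2m+M(\beta+1),\qquad p=4t,$$
and
$$N=2^{\beta m+p},\qquad P=\Big(\frac{D}{8\Lambda}\Big)^{m-\mu},\qquad W=2^{m+\beta\mu+p}D^m,\qquad Q=\Big\lceil\frac{2^{m+7}N}{P}\Big\rceil.$$
In the reduction, $N$ is the size of a table of candidates, $P$ is the progress in a successful round, $W$ bounds the deletion work in a round, and $Q$ is the number of rounds.

**Lemma 4.4** *The constants $\zeta,\eta,b$ can be chosen, depending only on $c,\alpha,\epsilon$, so that for all sufficiently large $m$:*

1. *$p\le rm$;*
2. *$Q\cdot2^{-(\lambda-\theta+\epsilon)n}\le1/8$;*
3. *each of $N$, $QW$ and $Q\cdot2^{(\theta-\epsilon)n}$ is at most $2^{\ell-m}$;*
4. *$D\ge8\Lambda$ and $\big(c^be^{-D/(32\Lambda)}\big)^\kappa\le2^{-\beta-2}$.*

*Proof.* Choose $\zeta$ with $g\zeta\theta\le\epsilon/2$. In particular, $g\zeta<1$. Let first $m\to\infty$ and then $b\to\infty$. We have $\beta/b\to(1-\zeta)\lambda$ and $(\log D)/b\to(1-g\zeta)\theta>0$. This gives the following limits, where the hidden constants depend only on $c$.

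| Quantity | Limit |
|---|---|
| $p/n$ | $O(\eta)$ |
| $(\ell-m)/n$ | $(1-\zeta)\lambda+\zeta$ |
| $(\log N)/n$ | $(1-\zeta)\lambda+O(\eta)$ |
| $(\log P)/n$ and $(\log W)/n$ | $(1-g\zeta)\theta\pm O(\eta)$ |
| $(\log Q)/n$ | $(1-\zeta)\lambda-(1-g\zeta)\theta+O(\eta)$ |

For item 1, note that $rm/n=\zeta$. For item 2, the last limit is at most $\lambda-\theta+\epsilon/2+O(\eta)$. Each quantity in item 3 has limiting exponent at most $(1-\zeta)\lambda+O(\eta)$. Thus items 1–3 hold with room to spare if $\eta$ is small enough and $b$ is then large enough. Item 4 holds for large $b$, because $D$ grows exponentially in $b$ while $\kappa$ and $\Lambda$ are fixed. □

### 4.2 The Encoding

Let $\phi$ be a $k$-CNF formula on $\ell=m(\beta+r)$ variables. Write an assignment as
$$w=(a,s,v),\qquad a\in\Sigma^m,\quad s\in\{0,1\}^p,\quad v\in\{0,1\}^{rm-p}.$$
Cut the string $(s,v)$ into pieces $z_1,\dots,z_m$ of $r$ bits each. A *key* consists of the following independent, uniformly random choices:

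- a set $T\subseteq[p]$ of size $t$;
- numbers $G(i,1),G(i,2),G(i,3)\in[M]$ for each $i\in[m]$;
- an injection $\pi_i:\Sigma\to\mathbb Z_q$ for each $i\in[m]$.

We read a string $\tau\in\{0,1\}^t$ as $m$ *pointers* with values in $\{0,1,2,3\}$, followed by $M$ *slots* of $\beta+1$ bits. Each slot represents a residue modulo $q$, and every residue can be represented. Let $\mathrm{sh}_i(\tau)=0$ if pointer $i$ is 0. If pointer $i$ is $j\ne0$, let $\mathrm{sh}_i(\tau)$ be the residue in slot $G(i,j)$.

The encoding $\mathrm{Enc}(w)\in\mathbb Z_c^n$ has $i$-th block
$$\mathrm{Enc}(w)_i=\Gamma\big(\pi_i(a_i)+\mathrm{sh}_i(s|_T),\;z_i\big).$$

**Lemma 4.5** *Given $\phi$ and a key, one can construct in polynomial time a system of constraints of arity at most $k(3\beta+6)b$ whose solutions are exactly the strings $\mathrm{Enc}(w)$ with $w$ satisfying $\phi$.*

*Proof.* A block in the image of $\Gamma$ determines its preimage $(\rho_i,z_i)$. The shift $\mathrm{sh}_i(s|_T)$ depends on at most $2+3(\beta+1)$ bits of $s$, and each of them lies in a known piece $z_j$.

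Let constraint $C_i$ read block $i$ and the blocks that hold these bits, at most $3\beta+6$ blocks in all. It requires that these blocks lie in the image of $\Gamma$ and that $\rho_i-\mathrm{sh}_i(s|_T)\in\pi_i(\Sigma)$. When $C_i$ holds, the blocks that it reads determine $a_i$ and $z_i$. Hence a string satisfies all $C_i$ exactly if it equals $\mathrm{Enc}(w)$ for some $w$, and this $w$ is unique.

A clause of $\phi$ involves at most $k$ pairs $(a_i,z_i)$. For each clause, add a constraint requiring that the corresponding $C_i$ hold and that the decoded bits satisfy the clause. □

### 4.3 Discarding Candidates

We maintain a set $S\subseteq\Sigma^m\times\{0,1\}^p$ of candidates for $(a,s)$, stored as a table of $N$ bits. The part $v$ is not stored.

Fix a key and an answer $x=(x_1,\dots,x_m)$, divided into blocks. Call $i$ a *fault* of $a\in\Sigma^m$ if $\pi_i(a_i)\notin R(x_i)$. The procedure DISCARD does the following for each $a$ with at most $\mu$ faults.

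1. Match the faults to distinct slots, where fault $i$ must receive one of $G(i,1),G(i,2),G(i,3)$. If there is no such matching, skip $a$.
2. Form $\tau(a)\in\{0,1\}^t$ as follows. The pointer of each fault $i$ selects its matched slot. That slot holds a shift that moves $\pi_i(a_i)$ into $R(x_i)$. All other pointers and slots are zero.
3. Delete from $S$ all pairs $(a,s)$ with $s|_T=\tau(a)$.

**Lemma 4.6** *DISCARD takes time $Wn^{O(1)}$. If it deletes $(a,s)$, then $\mathrm{ag}(x,\mathrm{Enc}(a,s,v))\le\alpha n$ for every $v$.*

*Proof.* Enumerate the fault sets, and then the symbols of $a$. This produces at most $2^m2^{\beta\mu}D^m$ strings. Each requires one bipartite matching and at most $2^p$ deletions.

For a deleted pair, $\pi_i(a_i)+\mathrm{sh}_i(s|_T)\in R(x_i)$ holds for every $i$. By Lemma 4.3, each block contributes at most $\alpha b$ agreements, whatever $v$ is. □

Three more lemmas show that DISCARD makes progress. The first is the usual random construction of a concentrator (Pinsker, 1973).

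**Lemma 4.7** *With probability at least $2/3$ over $G$, every set of at most $\mu$ indices can be matched to distinct slots.*

*Proof.* Otherwise, by Hall's theorem, some $j\le\mu$ indices have all their $3j$ choices inside a set of $j$ slots. This has probability at most
$$\sum_{1\le j\le\mu}\binom mj\binom Mj\Big(\frac jM\Big)^{3j}\le\sum_{1\le j\le\mu}\Big(\frac{e^2mj}{M^2}\Big)^j\le\sum_{j\ge1}\Big(\frac{e^2}{30}\Big)^j<\frac13.\qquad\square$$

The second lemma ensures that step 3 finds something to delete. Let $S_a=\{s:(a,s)\in S\}$, and let $A_T$ be the set of all $a$ for which $S_a$ shatters $T$.

**Lemma 4.8** *Let $m\ge3$ and $|S|\ge2^{-m}N$. With probability at least $2^{-m-2}$ over $T$, the set $A_T$ has density at least $2^{-2m}$ in $\Sigma^m$.*

*Proof.* Draw a uniformly random subset $U\subseteq[p]$. If $|U|\ge t$, let $T$ be a random $t$-subset of $U$, and otherwise a random $t$-subset of $[p]$. By symmetry, $T$ is uniform. Since $p=4t$ and $t\ge2m$, Hoeffding's inequality gives
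$$\Pr(|U|<t)\le e^{-t/2}\le e^{-m}\le2^{-m-1}.$$
By Lemma 2.4, $S_a$ shatters $U$ with probability at least $|S_a|/2^p$. So it shatters $T$ with probability at least $|S_a|/2^p-2^{-m-1}$.

Averaging over $a$, the expected density of $A_T$ is at least $2^{-m-1}$. A density is at most 1. Hence, with probability at least $2^{-m-2}$, the density is at least $2^{-m-2}\ge2^{-2m}$. □

The third lemma is the main step. It has to hold for all answers simultaneously, because the answer may depend on the key.

**Lemma 4.9** *Let $A\subseteq\Sigma^m$ have density at least $2^{-2m}$. With probability at least $1/2$ over $\pi_1,\dots,\pi_m$, the following holds for every $x\in\mathbb Z_c^n$: at least $P$ elements of $A$ have at most $\mu$ faults.*

*Proof.* For a prefix $u\in\Sigma^i$, let $d(u)$ be the fraction of its extensions to length $m$ that lie in $A$. For $i<m$, $d(u)$ is the average of $d(u\sigma)$ over $\sigma\in\Sigma$. We only classify prefixes with $d(u)>0$.

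Call $u$ a *peak* if $d(u\sigma)\ge\Lambda d(u)$ for some $\sigma$. If $u$ is not a peak, put
$$L_u=\{\sigma:d(u\sigma)\ge d(u)/2\}.$$
Averaging gives $1\le\frac12+\Lambda|L_u|/|\Sigma|$. Therefore $|L_u|\ge|\Sigma|/(2\Lambda)\ge q/(4\Lambda)$.

Call a non-peak $u$ of length $i<m$ *unlucky* if some $y\in\mathbb Z_c^b$ satisfies
$$|\pi_{i+1}(L_u)\cap R(y)|<\frac D{8\Lambda}.$$
For fixed $y$, the left-hand side is hypergeometric with mean at least $D/(4\Lambda)$. The Chernoff bound applies to sampling without replacement (Hoeffding, 1963). So $u$ is unlucky with probability at most $f=c^be^{-D/(32\Lambda)}$.

For a fixed $a\in\Sigma^m$, these events are independent over the prefixes of $a$, since they depend on different injections. By item 4 of Lemma 4.4, the probability that some $a$ has more than $\kappa m$ unlucky prefixes is at most
$$2^{\beta m}\,2^m\,f^{\kappa m}\le2^{-m}\le1/2.$$
Suppose that no $a$ does, and fix any $x$. Grow a tree of prefixes, starting from the empty one. A node $u$ of length $i<m$ receives children as follows.

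- A peak receives one child $u\sigma$ with $d(u\sigma)\ge\Lambda d(u)$.
- An unlucky node receives one child $u\sigma$ with $\sigma\in L_u$.
- Any other node is called *ordinary*. It receives all children $u\sigma$ with $\sigma\in L_u$ and $\pi_{i+1}(\sigma)\in R(x_{i+1})$. There are at least $D/(8\Lambda)\ge1$ of them.

All leaves have length $m$ and positive density, so they lie in $A$.

Along a path from the root, the density starts at $2^{-2m}$ or more and never exceeds 1. Each step multiplies it by at least $1/2$, and each step from a peak by at least $\Lambda$. A path with $j$ peaks therefore satisfies $\Lambda^j\le2^{3m}$, that is, $j\le\kappa m$.

Thus each path takes at most $2\kappa m=\mu$ steps from nodes that are not ordinary. Faults arise only in these steps, so each leaf has at most $\mu$ faults. Finally, a walk from the root that picks children uniformly reaches any given leaf with probability at most $(8\Lambda/D)^{m-\mu}=1/P$. So there are at least $P$ leaves. □

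**Corollary 4.10** *Let $m\ge3$ and $|S|\ge2^{-m}N$. With probability at least $2^{-m-4}$ over the key, DISCARD deletes at least $P$ elements of $S$ for every answer $x$.*

*Proof.* Apply Lemma 4.8 to $T$, then Lemma 4.9 to $A_T$, and Lemma 4.7 to $G$. The parts of the key are independent, so all three conclusions hold with probability at least $2^{-m-2}\cdot\frac12\cdot\frac23\ge2^{-m-4}$.

For any $x$, at least $P$ strings $a\in A_T$ then have at most $\mu$ faults, and none of them is skipped. For each of them $S_a$ shatters $T$, so it contains an $s$ with $s|_T=\tau(a)$. □

### 4.4 Intractability Results

*Proof of Theorem 4.2.* Fix the constants of Lemma 4.4. They do not depend on a clause width. By Lemma 2.2 we can therefore choose $k$ with
$$\delta_k^*>1-\frac1{\beta+r}.$$
Put $K=k(3\beta+6)b$, and suppose that an algorithm $\mathcal A$ as in the theorem exists. We stop $\mathcal A$ at its time bound and substitute an arbitrary assignment if it has not produced one. It can then also be run on unsolvable systems.

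Let $\phi$ be an instance of Unique $k$-SAT. By adding fewer than $\beta+r$ variables that are forced to be false, we may assume that it has $\ell=m(\beta+r)$ variables. We may also assume that $m$ is large.

Start with $S=\Sigma^m\times\{0,1\}^p$ and perform $Q$ rounds. In each round, draw a fresh key, run $\mathcal A$ on the system of Lemma 4.5, and apply DISCARD to its answer. Afterwards, reject if $|S|\ge2^{-m}N$. Otherwise test every $(a,s,v)$ with $(a,s)\in S$, and accept if one of them satisfies $\phi$.

*Running time.* The last step tests at most $2^{-m}N2^{rm-p}=2^{\ell-m}$ assignments. Up to polynomial factors, the rest takes time $N+QW+Q2^{(\theta-\epsilon)n}$. By Lemma 4.4, the total is $2^{\ell-m}\ell^{O(1)}$.

*Correctness.* An unsatisfiable formula is never accepted. Suppose that $\phi$ has the unique solution $w=(a,s,v)$. Each constructed system then has the unique solution $\mathrm{Enc}(w)$. By item 2 of Lemma 4.4, all $Q$ answers are $\alpha$-close with probability at least $7/8$. In that case Lemma 4.6 shows that $(a,s)$ is never deleted.

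Let $X$ be the number of rounds that start with $|S|\ge2^{-m}N$. Conditional on the past, each such round deletes at least $P$ elements with probability at least $2^{-m-4}$. At most $N/P$ rounds can delete that many. Hence $2^{-m-4}\,\mathbb E X\le N/P$, which gives $\mathbb EX\le Q/8$. If $|S|\ge2^{-m}N$ at the end, then $X=Q$. By Markov's inequality, this has probability at most $1/8$.

So $\phi$ is accepted with probability at least $3/4$. Since $m=\ell/(\beta+r)$, we obtain $\delta_k^*\le1-1/(\beta+r)$, contradicting the choice of $k$. □

*Proof of Theorem 4.1.* We transform a uniquely solvable system of arity at most $K$ into a network on the same $n$ explanation variables, whose unique optimal explanation is the solution. After merging constraints with equal scopes, there are $n^{O(1)}$ constraints.

For (a), make the explanation variables uniformly distributed roots. For each constraint, add a binary child of its variables that is true exactly if the constraint holds, and observe it to be true. The solution has posterior probability 1.

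For (b), we use a selector variable, as in the reductions of Park and Darwiche (2004) and Conaty, Mauá, and De Campos (2017). Enlarge every scope to exactly $K$ variables. The root $Z$ is uniformly distributed over all pairs consisting of a constraint and a tuple that satisfies it. Given such a pair, the variables in the scope take the values in the tuple, and the other variables are independent and uniform. Then
$$\Pr(\mathbf h)=\frac{\text{number of constraints satisfied by }\mathbf h}{|\Omega(Z)|\,c^{\,n-K}},$$
where $\Omega(Z)$ is the set of values of $Z$. The solution is the unique maximizer.

Both transformations take polynomial time, so Theorem 4.2 applies. □

A deterministic algorithm has error probability zero. Together with Proposition 3.2, this gives the exact exponent.

**Result 4.11** *Assume SETH, and let $c$ and $\alpha$ be as in Theorem 4.1. Both for MPE and for MAP on trees, $\theta$ is the infimum of all $\xi$ such that an $\alpha$-close explanation can be found deterministically in time $2^{\xi n}\|\mathcal B\|^{O(1)}$.*

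### 4.5 Discussion

Table 1 gives some instances of the result. Letting $\alpha$ tend to $1/c$ gives one more: under SETH, guaranteeing the $n/c$ correct variables that a guess achieves on average has the same exponent as exhaustive search for the optimum.

| Cardinality | Required agreement | Error of a guess | Deterministic time |
|---|---|---|---|
| $3$ | one variable | $(2/3)^n$ | $2^n$ |
| $c\ge3$ | one variable | $(1-1/c)^n$ | $(c-1)^n$ |
| $2$ | more than 1% | $\approx2^{-0.919n}$ | $\approx2^{0.081n}$ |
| $2$ | more than 49% | $\approx2^{-0.0003n}$ | $\approx2^{0.9997n}$ |

Table 1: Guessing and searching. Under SETH, no algorithm improves both exponents in a row.

For $c=2$, constraints of arity $K$ can be written in $K$-CNF. Theorem 4.2 therefore gives the statement about CNF formulas made in the introduction.

The theorem also limits error reduction. Under SETH, no polynomial-time algorithm reduces the error in the first row from $(2/3)^n$ to $0.66^n$. This does not conflict with the conjecture $\mathsf P=\mathsf{BPP}$, which concerns decision problems. Repeated guesses produce many close explanations, but provide no test to identify one.

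## 5. Trees of Bounded Cardinality

The trees in Theorem 4.1 have one variable of large cardinality. When tree-width and cardinality are both bounded, MAP has a deterministic fully polynomial value-approximation scheme (De Campos, 2011). We now show that even there, getting one variable right can be intractable. This needs only ETH, but does not give an exact exponent.

**Theorem 5.1** *Assume ETH. For every $\xi>0$ there is a constant $c$ such that no deterministic algorithm finds a $0$-close explanation in time $2^{\xi n}\|\mathcal B\|^{O(1)}$. This holds for instances with a unique optimal explanation in each of the following classes:*

*(a) MPE instances with cardinality at most $c$ and in-degree at most 3;*

*(b) trees with one evidence node in which every variable has at most $9c$ values.*

By Lemmas 2.2 and 2.3, there are $\delta>0$ and $\Delta$ such that Unique 3-SAT with $\ell$ variables and at most $\Delta\ell$ clauses cannot be decided in time $2^{\delta\ell}\ell^{O(1)}$. Here we use that each formula in the disjunction of Lemma 2.3 inherits the uniqueness promise. Choose a rational $0<\nu<1/2$ with $2H_2(\nu)+\xi\nu<\delta$, and put
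$$n=\lfloor\nu\ell\rfloor,\qquad j=\lceil2(1+2\Delta)/\nu\rceil,\qquad c=2^{j+1}.$$

Given such a formula $\phi$ and a set $T=\{t_1,\dots,t_n\}\subseteq[\ell]$, we construct a network $\mathcal B_T$. Each explanation variable $Y_i$ consists of $j$ data bits and one *tag* bit. For large $\ell$, the data bits have room for an assignment $w$ and for two spare bits per clause. We require that the tag of $Y_i$ equals $w_{t_i}$.

For (a), require also that $w$ satisfies each clause and that all other data bits are zero. Each requirement involves at most three explanation variables. Enforce them by evidence nodes, as in Theorem 4.1(a).

For (b), give a clause with spare bits $z,z'$ the equation
$$\text{number of true literals}=1+z+2z'.$$
It has exactly one solution $(z,z')$ if the clause is satisfied, and none otherwise. Require the unused data bits to be zero. All requirements, including those on tags, now have the form $e_u=0$, where $e_1,e_2,\dots$ are affine integer functions of the bits with $|e_u|\le4$. They hold simultaneously exactly if $F=\sum_u10^ue_u$ vanishes. Since $F$ is affine, we can write $F(y)=\sum_if_i(y_i)$. Let $L=1+\max_{i,y_i}|f_i(y_i)|$.

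The tree has a chain of intermediate nodes $Z_1\to\dots\to Z_n$. Node $Z_i$ holds a fresh uniformly distributed value $y_i$, which is copied by its child $Y_i$. It also holds two *registers* with values in $\{0,+1,-1\}$, both regarded as zero before step 1. The registers are updated independently, as follows.

- A nonzero register keeps its value.
- A zero register fires at step $i$ with probability $1/(n-i+1)$. If it fires, it takes the value $\pm1$ with probability $(1\pm f_i(y_i)/L)/2$.

A binary child of $Z_n$, observed to be true, states that the registers differ.

Each register fires at a uniformly distributed step. Given $y$, the final registers are therefore independent signs with mean $F(y)/(nL)$. Hence
$$\Pr(y,\mathbf e)=\frac1{2c^n}\left(1-\frac{F(y)^2}{n^2L^2}\right).$$
All probabilities in the network have polynomially many bits.

*Proof of Theorem 5.1.* Suppose that $\phi$ has the unique solution $w$. In both constructions, $\mathcal B_T$ has a unique optimal explanation, and its tags form the string $w|_T$. A $0$-close answer has at least one correct tag. Thus the complement $\tau_T$ of its tag string differs from $w|_T$.

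Run the assumed algorithm, with a clock, for all sets $T$ of size $n$. There are at most $2^{H_2(\nu)\ell}$ of them. We recover $w$ by a prefix search familiar from work on membership comparability (Beigel, Kummer, & Stephan, 1995; Ogihara, 1995). Define
$$S_i=\{u\in\{0,1\}^i:\ u|_T\ne\tau_T\text{ for all }T\subseteq[i]\text{ with }|T|=n\}.$$
This set shatters no set of size $n$, so $|S_i|\le2^{H_2(\nu)\ell}$ by Lemma 2.4. Every element of $S_{i+1}$ extends an element of $S_i$. We can therefore compute $S_\ell$ in time $2^{2H_2(\nu)\ell}\ell^{O(1)}$.

If $w$ exists, it lies in $S_\ell$. Testing all elements of $S_\ell$ thus decides $\phi$. The total time is at most $2^{(2H_2(\nu)+\xi\nu)\ell}\ell^{O(1)}$, contradicting the choice of $\delta$. □

## 6. Conclusion

Below the agreement $n/c$ of a random explanation, structure-approximation of MAP is easy if an exponentially small error is accepted. We showed that under SETH, for MPE and for trees, removing that error has exactly the exponent of searching the set of explanations that are too far from a given one. Even improving the error exponent has this cost. In particular, the one-variable intractability stated by Kwisthout (2015) holds for deterministic algorithms on ternary MPE instances under SETH. Its exponent is that of $2^n$, and it cannot be strengthened to NP-hardness unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under ETH, bounding both tree-width and cardinality does not in general remove the intractability.

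Our proofs give cardinality three with large constant in-degree, and in-degree three with large constant cardinality. We leave open whether both can be three, and what the exact exponent is on trees of fixed cardinality.
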